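# A General Polynomial-Time Algorithm for Convolutional Sparse Recovery from Polylogarithmically Many Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal is convolutionally sparse if its response to a finite filter has few nonzero entries. For special filters, such signals can be recovered efficiently from very few random measurements. For other filters, the usual $\ell_1$ program needs a number of measurements polynomial in the signal size $N$. We prove that efficient recovery from few measurements is possible for **every** finite filter in **every** dimension. For fixed dimension $d$ and filter width, one polynomial-time algorithm recovers all signals with an $s$-sparse filter response from $(s\log N)^{O(d)}$ Gaussian measurements, robustly and to any inverse-polynomial accuracy. It is told neither the filter, the sparsity, nor the noise level. The measurement vectors may also come from an unknown stationary Gaussian Markov field of bounded range and polynomially large condition number. In particular, sparse linear regression with worst-case supports is tractable on these lattice designs.

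## Introduction

We study the recovery of a signal $\beta$ on $\Lambda=\{1,\dots,n\}^d$, $N=n^d$, from $M$ measurements $y=X\beta+\mathbf e$. The convolutional sparse framework of Xu and Huang (2017) treats this problem through programs such as

$$\min_\beta\ \frac12\|X\beta-y\|_2^2+\sum_{i=1}^m\lambda_i\|k_i\star\beta\|_1. \tag{1}$$

It contains the fused LASSO as well as directional and higher-order total variation. Xu and Huang present the model as combining efficient computation with a small number of measurements, and they seek one algorithm for all kernels. Their theorems concern the cost of solving (1). They leave open whether an arbitrary convolutional sparse model can be recovered efficiently from few measurements.

This holds for well-conditioned analysis frames (Candès et al. 2011) and for total variation with $d\ge2$ (Needell and Ward 2013). Program (1) cannot give a general answer. Already for $k=[1,-1]$, $\ell_1$ minimization needs order $\sqrt{sN}$ Gaussian measurements in the worst case (Cai and Xu 2015). In higher dimensions the Fourier symbol of a kernel may vanish along a curved or singular variety, as it does for discrete wave equations, and the wavelet arguments used for total variation do not apply.

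The question is closely related to sparse regression with an ill-conditioned Gaussian design. Efficient algorithms with few samples are known when the dependency graph has small treewidth (Kelner et al. 2021), when the covariance has few outlying eigenvalues (Kelner et al. 2023), or when the support is random (Chandrasekaran, Meka, and Stavropoulos 2025). The first of these is the closest to our work. It handles autoregressive designs on the line, but a lattice with $d\ge2$ has treewidth polynomial in $N$. The same paper constructs Markov fields on grids, with no translation invariance imposed, on which every preconditioned LASSO needs polynomially many samples. Other related work estimates solutions of unknown homogeneous recurrences (Juditsky and Nemirovski 2009; Ostrovskii 2024) and exponential sums with no frequency gap (Chen et al. 2016).

Our contributions are as follows.

1. We give a polynomial-time algorithm that recovers every convolutionally $s$-sparse signal from $O((s\log N)^{12d+6})$ Gaussian measurements. One draw of $X$ works for all kernels of bounded width and all supports. To our knowledge, no efficient method with $\mathrm{poly}(s,\log N)$ measurements was available for general kernels in dimension $d\ge2$, even with the kernel known.
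2. The guarantee extends to stationary Gaussian designs with a semialgebraic spectral density, including lattice Markov fields and ARMA fields. The covariance need not be known, and its condition number enters the sample size only through a logarithm.
3. Both results follow from a deterministic theorem. There is a polynomial-size list of affine maps such that, for any signal in the model and any current estimate, some map in the list contracts the error.

## Convolutional Sparse Models

We first define a signal class that contains the models above. Vectors $z\in\mathbb R^\Lambda$ are extended by zero to $\mathbb Z^d$, convolution is taken on $\mathbb Z^d$, and $\hat z(\omega)=\sum_x z[x]e^{i\langle x,\omega\rangle}$. We write $I=[-1,1]$ and use $|\cdot|$ for the maximum norm.

**Semialgebraic Symbols** The frequency torus is the union of $2^d$ boxes, parametrized by

$$\omega^\epsilon(t)_i=\pi\epsilon_i+2\arctan t_i,\qquad t\in I^d,\quad \epsilon\in\{0,1\}^d.$$

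A set has *complexity at most $D$* if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The coefficients are unrestricted. The complexity of a function is that of its graph. Functions on the torus are read in the coordinates $t$ on each box, with real and imaginary parts taken separately. Since $e^{i\omega_j}$ is rational in $t_j$, ratios of trigonometric polynomials of bounded degree have bounded complexity.

Fix $D$ and a range parameter $R\ge\max(N,3)$. Typically $R$ is a fixed power of $N$.

**Stationary Designs** A spectral density $S$ is *admissible* if it has complexity at most $D$ and $1/R\le S\le R$. It defines a norm and a covariance matrix $\Sigma$ by

$$\|g\|_S^2=(2\pi)^{-d}\int S|g|^2\,d\omega,\qquad z^\top\Sigma z=\|z\|_\Sigma^2=\|\hat z\|_S^2.$$

The rows of $X$ are independent $N(0,\Sigma)$ vectors. The choice $S=1$ gives standard compressed sensing. The reciprocal of a positive trigonometric polynomial gives a stationary Markov field observed on $\Lambda$.

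**Sparse Sources** For $1\le s\le R$, let $\mathcal W_s$ consist of the functions

$$f(\omega)=\sum_{j=1}^s h_j(\omega)e^{i\langle x_j,\omega\rangle}, \tag{2}$$

where $x_j\in\mathbb Z^d$, $|x_j|\le R$, and each $h_j$ has complexity at most $D$ and satisfies $|h_j|\le R$. The distance of a signal from this class is

$$\tau_s(\beta)=\inf_{f\in\mathcal W_s}\|\hat\beta-f\|_S.$$

Constant $h_j$ give ordinary sparse vectors. General $h_j$ give convolutional sparse codes, and superpositions of damped Green's functions of difference equations. The sources need not be separated, and their contributions may nearly cancel.

**Finite Kernel Banks** If $v=k\star\beta$ is $s$-sparse, then $\hat\beta=\hat v/\hat k$ has the form (2) away from the zeros of $\hat k$. One nonzero kernel from the bank in (1) is therefore enough. Total variation with free boundary is also covered: if $\beta$ has $s$ nonzero differences inside $\Lambda$, its response to $[1,-1]^{\otimes d}$ has at most $2^d(s+1)$ nonzero entries.

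## Greedy Algorithm Framework for Convolutional Sparse Models

### Preliminary

Unless stated otherwise, $C,c>0$ depend only on $d$ and $D$. We call an object *tame* if its complexity is bounded in terms of $d$ and $D$. Let $\mathbb D$ be the closed unit disc. "Holomorphic on $\mathbb D^d$" means holomorphic on a neighborhood of it.

**Charts** A *chart* is a holomorphic map on $\mathbb D^d$ of the form

$$\psi_i(u)=\ell_i u_i+g_i(u_1,\dots,u_{i-1}),\qquad \ell_i>0,$$

whose restriction to $I^d$ is tame and takes values in $(-1,1)^d$. It is injective and has constant Jacobian $J=\prod_i\ell_i\le1$.

**Local Transforms** On box $\epsilon$ put

$$W(t)=\Big(S(\omega^\epsilon(t))\Big/\prod_i\pi(1+t_i^2)\Big)^{1/2}.$$

Then $\|g\|_S^2$ is the sum over the boxes of $\int W^2|g\circ\omega^\epsilon|^2dt$. Given a chart, set

$$\gamma=\omega^\epsilon\circ\psi,\qquad A=\sqrt J\,W\circ\psi,\qquad w(u)=\prod_i(1-u_i^2)^L,$$

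where the integer $L$ will be of order $\log R$. For $x_0\in\mathbb Z^d$ with $|x_0|\le R$, the associated *local transform* is

$$(\mathcal Tg)(\xi)=(2\pi)^{-d/2}\int_{I^d}w(u)A(u)\,g(\gamma(u))\,e^{-i\langle x_0,\gamma(u)\rangle-i\langle\xi,u\rangle}\,du. \tag{3}$$

A change of variables, Plancherel's theorem and Cauchy–Schwarz give

$$\|\mathcal Tg\|_{L^2(\mathbb R^d)}\le\|g\|_S,\qquad |(\mathcal Tg)(\xi)|\le\|g\|_S. \tag{4}$$

### Greedy Algorithm for Convolutional Sparsity

**Insertion Update** Let $a^\top z$ be the real or the imaginary part of $(\mathcal T\hat z)(\xi)$. An insertion is a map

$$b\mapsto b+\alpha\Sigma^{-1}a,\qquad |\alpha|\le2R^2. \tag{5}$$

It adds one wave packet to the estimate.

**Erasure Update** Let $\Omega\subset\mathbb R^d$ be an axis-parallel cube or the complement of one. Define the real symmetric matrix $H$ by $z^\top Hz=\int_\Omega|\mathcal T\hat z|^2$. An erasure is a map

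$$b\mapsto b-\Sigma^{-1}Hb. \tag{6}$$

It damps the estimate on a whole region, and its rank may be large.

**The Update List** We will show that a fixed share of any error $\beta-b$ lies either in one wave packet or in a region where $\beta$ is negligible. In the first case an insertion makes progress. In the second case the error in that region is essentially $-b$, which is known, and an erasure makes progress. The share does not depend on how complicated $b$ has become, and this yields geometric convergence.

Each update, including its density $S$, is described by boundedly many real parameters. Hence all relevant updates can be approximated by one list $\mathcal F$ of $R^{O(1)}$ affine maps. The list is constructed in the proof of Theorem 1.

> **Algorithm 1: Greedy Algorithm for Convolutional Sparsity**
>
> Input: $X$, $y$, and the bounds $D,R$. Construct $\mathcal F$ and set $\beta^{(0)}=0$. By default, $T=\lfloor M^{1/3}\rfloor$.
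>
> Iterate: for $t=0,\dots,T-1$, let $\beta^{(t+1)}$ minimize $\|y-Xb\|_2$ over $b\in\{F(\beta^{(t)}):F\in\mathcal F\}$.
>
> Output: $\beta^{(T)}$.

### Convergence Analysis and Complexity Bounds

Our first result is deterministic.

**Theorem 1 (Contraction).** *From $d,n,D,R$ one can compute, in time $R^C$, a list $\mathcal F$ of at most $R^C$ affine maps of $\mathbb R^\Lambda$, including the identity, with the following property. For each $1\le s\le R$ there is $P$ with $2\le P\le C(s\log R)^{4d+1}$ such that, for every admissible $S$, every $\beta$ with $\|\beta\|_2\le R$, and every $b\in\mathbb R^\Lambda$,*

$$\min_{F\in\mathcal F}\|\beta-F(b)\|_\Sigma\le\Big(1-\frac1P\Big)\|\beta-b\|_\Sigma+\tau_s(\beta)+\frac1{8PR}. \tag{7}$$

Algorithm 1 therefore uses $R^{C}MT$ arithmetic operations. The next theorem shows that few measurements suffice to select good updates.

**Theorem 2 (Recovery Rate).** *Fix an admissible $S$ and a signal with $\|\beta\|_2\le R$. Let $s,P$ be as in Theorem 1, and suppose*

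$$T\ge8P\log R,\qquad M\ge CP^2T\log R. \tag{8}$$

*With probability at least $1-e^{-cM/P^2}$ over $X$, for every noise vector $\mathbf e$,*

$$\|\beta^{(T)}-\beta\|_\Sigma\le6P\big(\tau_s(\beta)+\nu\big)+\frac1R, \tag{9}$$

*where $\nu=\|\mathbf e\|_2/\sqrt M$. If $\mathbf e\sim N(0,\sigma^2\mathrm{Id})$ is independent of $X$, one may take $\nu=C\sigma\sqrt{T\log R/M}$, with additional failure probability $R^{-T}$. The default $T$ satisfies (8) whenever $M\ge C(s\log R)^{12d+6}$.*

For an $s$-sparse regression vector, $\tau_s(\beta)=0$. The choice $T=\lceil8P\log R\rceil$ then gives excess risk $\sigma^2(s\log R)^{O(d)}/M+O(R^{-2})$ for every support.

Finally, we obtain a guarantee that is uniform over kernels and signals.

**Theorem 3 (All Finite Kernels).** *Fix $d,r,D_0$. There are constants $a,D,C$, depending only on these, such that the following holds. Let $B\ge\max(N,s,3)$. Let $S$ have complexity at most $D_0$ and satisfy $1/B\le S\le B$. Suppose*

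$$M\ge C(s\log B)^{12d+6},$$

*and run Algorithm 1 with $D$, $R=B^a$ and the default $T$. With probability at least $1-\exp(-M^{1/3})$,*

$$\|\beta^{(T)}-\beta\|_\Sigma\le\frac1B+C(s\log B)^{4d+1}\frac{\|\mathbf e\|_2}{\sqrt M} \tag{10}$$

*holds simultaneously for all $\mathbf e$ and all $\beta$ such that $\|\beta\|_2\le B$ and $\|k\star\beta\|_0\le s$ for some nonzero kernel $k$ supported in $\{-r,\dots,r\}^d$.*

For $B=N^{O(1)}$ the running time is polynomial. Integer-valued signals are recovered exactly from noiseless data: apply the theorem with $B^2$ in place of $B$ and round the output.

Complete proofs are in the supplementary material below.

## Discussion

The theorems establish tractability, and we do not propose Algorithm 1 as a practical solver. The exponent in its running time depends on $d$ and $D$. Its sample size is polynomial in $s$, so the nearly linear bounds known for total variation and for small treewidth remain better in those cases. Whether $s\,\mathrm{polylog}(N)$ measurements suffice for every kernel remains open. We also do not treat periodic convolution.

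Several ingredients have precedents. Insertions are steps of matching pursuit (Mallat and Zhang 1993), and erasures are related to annihilating filters (Vetterli, Marziliano, and Blu 2002). Decomposing phase space into curved boxes is a theme of Fefferman (1983). Lemma 1 is a variant of analytic parametrization (Yomdin 2014; Binyamini and Novikov 2019), and its gradient condition is modeled on the Jacobian property of Halupczok (2014). We prove the version we need. The main new steps are the dichotomy of Lemma 2 and its use in Theorem 1.

## Conclusion

Every convolutional sparse model with a fixed finite kernel can be recovered in polynomial time from $\mathrm{poly}(s,\log N)$ Gaussian measurements, including models for which $\ell_1$ minimization needs a power of $N$. One algorithm does this without knowing the kernel. The same algorithm solves sparse regression on stationary lattice Markov fields, despite their large treewidth and condition number.

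## Supplementary Material

We use the following standard facts (Basu, Pollack, and Roy 2006).

- **(F1)** Quantifiers can be eliminated over the reals. In particular, an object defined from boundedly many tame objects by a first-order formula of bounded length is tame.
- **(F2)** A tame set with empty interior lies in the zero set of a nonzero polynomial of bounded degree. This applies to boundaries of tame sets, and to graphs and discontinuity sets of tame functions.
- **(F3)** A tame function of one variable is piecewise monotone, with boundedly many pieces.
- **(F4)** For a fixed number of variables and bounded degree, the realizable sign vectors of a list of rational polynomials can be enumerated in polynomial time.

### Adapted Charts

A *tame phase* is a real $C^1$ function with tame gradient, defined on a tame open set that contains almost all of $I^d$. The function itself need not be semialgebraic. For example, $\langle x,\omega^\epsilon(t)\rangle$ is a tame phase for every $x$.

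A holomorphic scalar or vector function $G$ is *$\eta$-flat* if $|G(u)-G(0)|\le\eta|G(0)|$ on $\mathbb D^d$. It is *balanced* on a set if $\sup|G|\le C\inf|G|$ there. Both definitions allow $G\equiv0$.

A chart $\psi$ is *$\eta$-adapted* to a function $F:I^d\to\mathbb R$ if $F\circ\psi$ extends from $I^d$ to an $\eta$-flat function. It is $\eta$-adapted to a phase $\varphi$ if $\psi(I^d)$ lies in the domain of $\varphi$ and $\varphi\circ\psi$ extends holomorphically with $\eta$-flat gradient.

**Lemma 1.** *Given $p\ge2$ tame functions and phases, and $\eta,\delta\in(0,1/2)$, there are at most $C\eta^{-2d}(p\log(p/\delta))^d$ charts, each $\eta$-adapted to all of them, whose cores $\psi(\eta I^d)$ cover $I^d$ up to a set of measure $\delta$.*

*Proof.* We use induction on $d$, for all bounds on the input complexity. The case $d=0$ is trivial. Write $t=(t',t_d)$.

**Step 1: Polynomials.** For each phase $\varphi$, add $\partial_d\varphi$, extended by zero, to the list of functions. By (F2), each function $F$ satisfies $Q_F(t,F(t))=0$ for a nonzero squarefree polynomial $Q_F(t,z)$ of bounded degree. Let $\mathcal P$ consist of:

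- the nonzero coefficients and the discriminant of each $Q_F$, as a polynomial in $z$;
- nonzero polynomials whose zero sets contain the discontinuities of the functions and the points of $I^d$ outside the domains of the phases;
- $t_d-1$ and $t_d+1$.

These are $O(p)$ nonzero polynomials of bounded degree. View them as polynomials in $t_d$. Where none of their leading coefficients vanishes, order the complex roots of each lexicographically, with multiplicity. Call all these roots $\zeta_l(t')$, and set them to zero elsewhere. Their real and imaginary parts are tame.

**Step 2: Covering the fibers.** Put $\Delta(t)=\min_l|t_d-\operatorname{Re}\zeta_l(t')|$. Call $t\in(-1,1)^d$ *regular* if no leading coefficient vanishes at $t'$ and $\Delta(t)\ge c\delta/p$. For small $c$, the other points have measure at most $\delta/2$.

For regular $t$ we have $\Delta(t)\le1$. Choose a minimizing index $l_0$, a power of two $\ell$ with $8\ell\le\Delta(t)<16\ell$, and an integer $|q|\le33$ such that

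$$g=\operatorname{Re}\zeta_{l_0}+q\ell/2\quad\text{satisfies}\quad|t_d-g(t')|\le\ell/4.$$

Call $(l_0,\ell,q)$ the *type* of $t$. There are $O(p\log(p/\delta))$ types, and

$$|g(t')-\operatorname{Re}\zeta_l(t')|\ge7\ell\quad\text{for all }l. \tag{11}$$

Fix a type. For each phase $\varphi$, let $U$ be the open set of $t'\in(-1,1)^{d-1}$ near which $g$ is $C^1$ and for which $(t',g(t'))$ lies in the domain of $\varphi$. Define $\varphi^\circ(t')=\varphi(t',g(t'))$ on $U$, and $\varphi^\circ=0$ outside $\overline U$. This is a tame phase.

Apply the induction hypothesis to the phases $\varphi^\circ$, the leading coefficients, and the functions $g$, $g-\operatorname{Re}\zeta_l$ and $\operatorname{Im}\zeta_l$. Use flatness $1/10$ and exceptional measure $c\delta/(p\log(p/\delta))$. Keep a resulting chart $\psi'$ only if its core contains the projection of a regular point of this type. Define

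$$\psi(u)=\big(\psi'(u'),\ g(\psi'(u'))+\ell u_d\big).$$

Over all types there are at most $C(p\log(p/\delta))^d$ such maps. The sets $\psi(I^d/4)$ cover $I^d$ up to measure $\delta$.

**Step 3: The polynomials are balanced.** Let $a_l$ and $b_l$ be the flat extensions of $(g-\operatorname{Re}\zeta_l)\circ\psi'$ and $(\operatorname{Im}\zeta_l)\circ\psi'$. Their values at $0$ are real, and (11) gives $|a_l(0)|\ge6\ell$. On $\mathbb D^d$, the function

$$a_l(u')-ib_l(u')+\ell u_d$$

therefore differs from its nonzero value at $0$ by at most $1/5+1/6<1/2$ times the modulus of that value.

Each member of $\mathcal P$, composed with $\psi$, is a product of boundedly many such factors and a nonzero flat leading coefficient. This identity holds for real $u$, hence on $\mathbb D^d$. So every member of $\mathcal P$ becomes nonvanishing and balanced on $\mathbb D^d$.

In particular, the connected set $\psi(I^d)$ avoids $t_d=\pm1$ and contains a regular point. Thus $\psi$ is a chart. On its real image the functions are continuous and the phases are defined.

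**Step 4: The functions are balanced.** Write $Q_F=\sum_jq_j(t)z^j$. Its leading coefficient and discriminant, composed with $\psi$, do not vanish on a slightly larger polydisc. The roots of $Q_F(\psi(u),\cdot)$ are therefore distinct holomorphic functions there. By continuity, $F\circ\psi$ agrees on $I^d$ with one of them, which we take as its extension.

Wherever this extension is nonzero, the two largest terms of $\sum_j(q_j\circ\psi)(F\circ\psi)^j=0$ have comparable moduli. By Step 3, $|F\circ\psi|$ is then within a constant factor of one of the boundedly many positive numbers

$$|q_j(\psi(0))/q_{j'}(\psi(0))|^{1/(j'-j)},$$

where $j<j'$ index nonzero coefficients. The set of values of $|F\circ\psi|$ on $\mathbb D^d$ is connected. Hence it is $\{0\}$ or an interval whose endpoints have bounded ratio.

**Step 5: The gradients are balanced.** The function $g$ is analytic near $\psi'(0)$, and $\psi(0)$ lies in the domain of $\varphi$. Hence $\psi'(0)\in U$. Since $\psi'(I^{d-1})$ is connected and lies in the domain of $\varphi^\circ$, it is contained in $U$. Consequently

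$$\varphi\circ\psi=\varphi^\circ\circ\psi'+\Psi,\qquad \Psi(u)=\ell\int_0^{u_d}\big((\partial_d\varphi)\circ\psi\big)(u',v)\,dv.$$

This formula gives a holomorphic extension. Put $\alpha=|\partial_d\Psi(0)|$ and $\alpha'=|\nabla(\varphi^\circ\circ\psi')(0)|$. Step 4 gives $\alpha/C\le|\partial_d\Psi|\le C\alpha$ and $|\Psi|\le C\alpha$ on $\mathbb D^d$. By Cauchy's estimate, on $\mathbb D^d/2$,

$$\max\{\alpha/C,\ 0.9\alpha'-C\alpha\}\le|\nabla(\varphi\circ\psi)|\le C(\alpha+\alpha').$$

The left side is at least $c(\alpha+\alpha')$, so the gradient is balanced there.

**Step 6: Shrinking.** Replace $\psi$ by the charts $u\mapsto\psi(u_0+c\eta u)$, where $u_0$ ranges over a grid in $I^d/4$ of mesh at most $c\eta^2$. For small $c$, Cauchy's estimate shows that every function balanced on $\mathbb D^d/2$ becomes $\eta$-flat. The new cores cover $\psi(I^d/4)$, and the number of charts grows by a factor of at most $C\eta^{-2d}$. ∎

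### The Insertion–Erasure Dichotomy

**Lemma 2.** *There is $C_1=C_1(d,D)$ with the following property. Let $L\ge d+\log R$ be an integer and put $P_0=C_1(sL)^{4d+1}$. For every admissible $S$, every $f\in\mathcal W_s$ and every $z\in\mathbb R^\Lambda$, some local transform $\mathcal T$ satisfies one of the following.*

*(a) $|(\mathcal T\hat z)(\xi)|^2\ge\|z\|_\Sigma^2/P_0$ for some $|\xi|\le C_1(R+L)$.*

*(b) For a set $\Omega$ that is a cube inside $\{|\xi|\le C_1(R+L)\}$ or the complement of such a cube,*

$$\int_\Omega|\mathcal T\hat z|^2\ge\frac{\|z\|_\Sigma^2}{P_0},\qquad\|\mathcal Tf\|_{L^2(\Omega)}\le C_1R^3L^{d/2}e^{-L}.$$

*Proof.* All constants in this proof are independent of $L$. Normalize $\|z\|_\Sigma=1$, and write $f$ as in (2).

**Step 1: A chart that sees $z$.** Choose a box on which $Z=W\cdot(\hat z\circ\omega^\epsilon)$ satisfies $\int|Z|^2\ge2^{-d}$. Since $W^2\le R$ and $|\hat z|^2\le N\|z\|_2^2\le R^2$, we have $|Z|^2\le R^3$.

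Apply Lemma 1 to the real and imaginary parts of $W\cdot(h_j\circ\omega^\epsilon)$, the phases $\langle x_j-x_l,\omega^\epsilon\rangle$, and the coordinates of $\omega^\epsilon$ regarded as phases. Take

$$\delta=2^{-d-1}R^{-3},\qquad\eta=c_0/(sL),$$

where $c_0\le1/14$ is a small constant fixed below. There are at most $Cs^{4d}L^{3d}$ charts, and their cores carry at least $2^{-d-1}$ of the mass of $|Z|^2$. For small $c_0$ we have $w\ge1/2$ on $\eta I^d$. Hence, for one of the charts, the function $G=w\sqrt J\,Z\circ\psi$, extended by zero outside $I^d$, satisfies

$$\mu:=\|G\|_{L^2}^2\ge c\,s^{-4d}L^{-3d}. \tag{12}$$

On this chart define

$$\varphi_j=\langle x_j,\gamma\rangle,\qquad\xi_j=\nabla\varphi_j(0),\qquad\theta_j(u)=\varphi_j(u)-\langle\xi_j,u\rangle.$$

Adaptedness gives

$$|\nabla(\theta_j-\theta_l)|\le\eta|\xi_j-\xi_l|\quad\text{on }\mathbb D^d. \tag{13}$$

Each coordinate $\gamma_i$ has flat gradient and varies by at most $\pi$ on $I^d$. Therefore $|\nabla\gamma_i(0)|\le\pi$, and $|\xi_j|\le\pi dR$.

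Let $\mathcal T_j$ be the local transform with $x_0=x_j$. The unitary Fourier transform of $G_j=Ge^{-i\theta_j}$ is $(\mathcal T_j\hat z)(\xi-\xi_j)$. Thus each measure

$$d\mu_j=|(\mathcal T_j\hat z)(\xi-\xi_j)|^2\,d\xi$$

has total mass $\mu$.

**Step 2: Regions where $f$ is negligible.** Put $\rho_0=4L$ and $\operatorname{dist}(\xi)=\min_l|\xi-\xi_l|$. Call a set $V$ *safe for $j$* if

$$\operatorname{dist}(\xi)\ge\max\{\rho_0,\ |\xi-\xi_j|/6\}\quad\text{for all }\xi\in V.$$

We claim that then

$$\|\mathcal T_jf\|_{L^2(V-\xi_j)}\le CR^3L^{d/2}e^{-L}. \tag{14}$$

Fix $\xi\in V$. The $l$-th term of $(\mathcal T_jf)(\xi-\xi_j)$ is the integral of $we^{i\Phi}$ times a holomorphic amplitude bounded by $CR^{3/2}$ on $\mathbb D^d$, where

$$\Phi(u)=\langle\xi_l-\xi,u\rangle+\theta_l(u)-\theta_j(u).$$

Put $\lambda=|\xi_l-\xi|\ge\rho_0$. Safety gives $|\xi_l-\xi_j|\le7\lambda$. By (13), $\nabla\Phi$ differs from $\xi_l-\xi$ by at most $\lambda/2$.

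Choose a coordinate, say the first, in which $\xi_l-\xi$ has modulus $\lambda$. Suppose this component is positive; the other case is symmetric. Keep the remaining variables real. Since $\Phi$ is real on $I^d$ and $\operatorname{Re}\partial_1\Phi\ge\lambda/2$, we have $\operatorname{Im}\Phi\ge(\lambda/2)\operatorname{Im}u_1$ on the upper half-disc.

Move the $u_1$ contour to the upper unit semicircle, where $|1-u_1^2|=2\operatorname{Im}u_1$. The term is then bounded by

$$CR^{3/2}\sup_{v\ge0}(2v)^Le^{-\lambda v/2}=CR^{3/2}e^{-L}(\rho_0/\lambda)^L.$$

Since $L\ge d$, its $L^2$ norm over $V$ is at most $CR^{3/2}e^{-L}\rho_0^{d/2}$. Summing the $s\le R$ terms proves (14).

**Step 3: Comparing the measures.** Let $\chi(\xi)=\int\kappa(v)e^{i\langle\xi,v\rangle}dv$ be smooth and compactly supported. Then

$$\int\chi\,d\mu_j=\int\kappa(v)\int G_j(u+v)\overline{G_j(u)}\,du\,dv.$$

The inner integrand vanishes unless $u,u+v\in I^d$. Replacing $j$ by $l$ changes its argument by at most $\eta|\xi_j-\xi_l|\,\|v\|_1$, by (13). Cauchy–Schwarz gives

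$$\Big|\int\chi\,d(\mu_j-\mu_l)\Big|\le\eta\mu\,|\xi_j-\xi_l|\int|\kappa(v)|\,\|v\|_1\,dv. \tag{15}$$

**Step 4: Summing over scales.** Fix a smooth $\chi_0\ge0$, supported in $I^d$, whose integer translates sum to one. Let $\rho$ range over $\rho_0,2\rho_0,\dots,\rho_1$, where $\rho_1$ is the first of these numbers that is at least $\max\{2\rho_0,2\pi dR\}$. There are $O(L)$ scales, and $\rho_1\le C(R+L)$.

For $q\in\mathbb Z^d$ put $\chi_{\rho,q}(\xi)=\chi_0(\xi/\rho-q)$. Call $(\rho,q)$ *near* if $\operatorname{dist}(\rho q)\le4\rho$. There are $O(s)$ near pairs at each scale. Assign to each an index $j(\rho,q)$ with $|\rho q-\xi_{j(\rho,q)}|\le5\rho$. At scale $\rho_1$ always choose the index $1$, which is allowed because $|\xi_j-\xi_1|\le\rho_1$ for all $j$. With all sums restricted to near pairs, define

$$\chi_\rho=\sum_q\chi_{\rho,q},\qquad E(\rho)=\sum_q\int\chi_{\rho,q}\,d\mu_{j(\rho,q)}.$$

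The function $\chi_\rho$ equals $1$ where $\operatorname{dist}\le3\rho$ and vanishes where $\operatorname{dist}>5\rho$. In particular, $\chi_{2\rho}=1$ on the support of $\chi_\rho$. Hence

$$\begin{aligned}E(2\rho)-E(\rho)={}&\sum_q\int\chi_{2\rho,q}(1-\chi_\rho)\,d\mu_{j(2\rho,q)}\\&+\sum_{q,q'}\int\chi_{2\rho,q}\chi_{\rho,q'}\,d\big(\mu_{j(2\rho,q)}-\mu_{j(\rho,q')}\big).\end{aligned} \tag{16}$$

For a term of the first sum, put $j=j(2\rho,q)$ and split $\{|\xi-2\rho q|\le2\rho\}$ into $4^d$ cubes of side $\rho$. If $1-\chi_\rho$ is nonzero somewhere on one of them, then $\operatorname{dist}\ge2\rho$ and $|\xi-\xi_j|\le12\rho$ throughout that cube, so it is safe for $j$. The first sum is thus bounded by $O(s)$ terms $\mu_j(V)$ with $V$ a safe cube.

The second sum has $O(s)$ nonzero terms. In each, the two selected points $\xi_j,\xi_l$ are within $18\rho$ of each other. The product $\chi_{2\rho,q}\chi_{\rho,q'}$ is a translate of the $\rho$-dilate of one of finitely many fixed smooth functions, so the last integral in (15) is at most $C/\rho$. The second sum is therefore at most $Cs\eta\mu$.

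At the largest scale,

$$\mu-E(\rho_1)=\int(1-\chi_{\rho_1})\,d\mu_1\le\mu_1\{|\xi-\xi_1|>3\rho_1\}.$$

This set is safe for $1$, since $\operatorname{dist}(\xi)\ge\frac23|\xi-\xi_1|$ on it. At the smallest scale,

$$E(\rho_0)\le CsL^d\,\Gamma,\qquad\Gamma=\max_j\max_{|\xi|\le6\rho_0}|(\mathcal T_j\hat z)(\xi)|^2.$$

Summing (16) gives

$$\mu\le CsL\max_{(j,V)}\mu_j(V)+CsL\eta\mu+CsL^d\,\Gamma,$$

where the maximum is over the safe sets just described. Choose $c_0$ so that the middle term is at most $\mu/2$. By (12), either $\Gamma$ or some $\mu_j(V)$ is at least $c\,s^{-4d-1}L^{-4d}$. The first case gives (a). The second gives (b) with $\Omega=V-\xi_j$, by (14). ∎

### Enumerating Tame Functions

**Lemma 3.** *Fix $d$ and a complexity bound. For $\varepsilon\in(0,1/2)$, one can compute in time $\varepsilon^{-O(1)}$ a list of step functions $I^d\to I$ that approximates every function $I^d\to I$ of that complexity within $\varepsilon$ in $L^1$.*

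*Proof.* The graph of such a function $F$ is given by one of finitely many formulas, with a coefficient vector $\mathbf a$ of bounded dimension. By (F1), the statement $F(u)\le v$ is a fixed Boolean combination of sign conditions on integer polynomials in $(\mathbf a,u,v)$.

Substitute all $u$ and $v$ from rational grids of mesh $h$. This produces $h^{-O(1)}$ polynomials in $\mathbf a$. By (F4), we can list in time $h^{-O(1)}$ tables that include, for every $F$, its grid values to accuracy $h$. Extend each table to a step function.

By (F3), $F$ has variation $O(1)$ on every axis-parallel line. Rounding the coordinates to the grid one at a time therefore changes $F$ by $O(h)$ in $L^1$. Take $h$ to be a small constant multiple of $\varepsilon$. ∎

### Proof of Theorem 1

We may assume $C_1\ge1$. Put $P=4P_0$. Take $L=\lceil C_0\log R\rceil$, with $C_0$ so large that $L\ge d+\log R$ and, for every $s\le R$,

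$$C_1R^3L^{d/2}e^{-L}\le\frac1{24PR}.$$

This is possible because $P\le4C_1(RL)^{4d+1}$.

**Constructing the list.** Consider all updates (5) and (6) arising from admissible densities, from charts within the complexity bound used in Lemma 2, and from $\xi,\Omega$ in the ranges stated there. Apart from $R^{O(1)}$ discrete choices, an update is determined by the tame functions $S,\psi,A$ and boundedly many scalars. All of these are bounded by $R^{O(1)}$. We treat $A$ as a separate parameter, so no composition of approximate functions is needed.

By (3), the entries of $\Sigma$, $a$ and $H$ are integrals over bounded sets. When $\Omega$ is the complement of a cube, this follows by subtracting the integral over the cube from

$$\int_{\mathbb R^d}|\mathcal T\hat z|^2=\int_{I^d}w^2A^2|\hat z\circ\gamma|^2.$$

These entries are $R^{O(1)}$-Lipschitz in the scalars and in $S,\psi,A$ with respect to $L^1$ distance. Since $\Sigma\succeq\mathrm{Id}/R$, inversion is $O(R^2)$-Lipschitz near $\Sigma$.

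Enumerate the rescaled functions by Lemma 3 and the scalars on a grid, to accuracy $R^{-C}$. Evaluate the integrals by Riemann sums to the same accuracy, and discard choices with a singular approximation to $\Sigma$. For large $C$, every update is approximated by a listed map within $1/(24PR)$ in $\|\cdot\|_\Sigma$, uniformly for $\|b\|_2\le3R^3$ and $s\le R$. Additional maps in the list do no harm. Add the identity and the zero map. The resulting list $\mathcal F$ is computed in time $R^{O(1)}$ and does not depend on $s$, $S$ or $\beta$.

**Contraction.** Put $z=\beta-b$ and $\Delta=\|z\|_\Sigma$. If $\Delta\ge2R^2$, the zero map gives error $\|\beta\|_\Sigma\le R^{3/2}\le\Delta/2$. Otherwise $\|b\|_2\le R+2R^{5/2}\le3R^3$. Choose $f\in\mathcal W_s$ with

$$\|\hat\beta-f\|_S\le\tau_s(\beta)+\frac1{24PR},$$

and apply Lemma 2.

In case (a), the real or the imaginary part gives a vector $a$ with $(a^\top z)^2\ge\Delta^2/(2P_0)$. By (4), $\|\Sigma^{-1}a\|_\Sigma\le1$. Insert with $\alpha=a^\top z$, which satisfies $|\alpha|\le\Delta\le2R^2$. Then

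$$\|z-\alpha\Sigma^{-1}a\|_\Sigma^2\le\Delta^2-\alpha^2\le(1-1/P)^2\Delta^2.$$

In case (b), put $\Pi=\Sigma^{-1}H$. It is self-adjoint for the $\Sigma$ inner product, and by (4) its spectrum lies in $[0,1]$. After the erasure, the error is $(\mathrm{Id}-\Pi)z+\Pi\beta$. We have

$$\|(\mathrm{Id}-\Pi)z\|_\Sigma^2\le\Delta^2-z^\top Hz\le(1-1/P)^2\Delta^2$$

and

$$\|\Pi\beta\|_\Sigma\le(\beta^\top H\beta)^{1/2}\le\|\hat\beta-f\|_S+\|\mathcal Tf\|_{L^2(\Omega)}\le\tau_s(\beta)+\frac2{24PR}.$$

In either case, passing to the listed approximation adds at most $1/(24PR)$. This proves (7). ∎

### Proof of Theorem 2

Let $\mathcal B$ be the set of points reachable from $0$ by at most $T$ maps of $\mathcal F$. It does not depend on $X$, and $|\mathcal B|\le R^{CT}$. Write $\|z\|_X=\|Xz\|_2/\sqrt M$ and $\kappa=1/(8P)$. By the chi-square tail bound and a union bound,

$$(1-\kappa)\|\beta-b\|_\Sigma\le\|\beta-b\|_X\le(1+\kappa)\|\beta-b\|_\Sigma\quad\text{for all }b\in\mathcal B, \tag{17}$$

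except with probability $2R^{CT}e^{-c\kappa^2M}$. Under (8), this is at most $e^{-cM/P^2}$ after adjusting $c$.

The value of $\nu$ in the theorem satisfies

$$|\langle\mathbf e,X(\beta-b)\rangle|/M\le\nu\|\beta-b\|_X\quad\text{for all }b\in\mathcal B.$$

For arbitrary noise this is Cauchy–Schwarz. For independent Gaussian noise it follows, with the stated failure probability, by conditioning on $X$ and taking a union bound.

Put $\Delta_t=\|\beta-\beta^{(t)}\|_\Sigma$. Let $b^*$ be the successor of $\beta^{(t)}$ supplied by Theorem 1, and set $U=\|\beta-\beta^{(t+1)}\|_X$ and $U^*=\|\beta-b^*\|_X$. The greedy choice gives

$$U^2-2\nu U\le(U^*)^2+2\nu U^*,$$

so $U\le U^*+2\nu$. Since $(1+\kappa)/(1-\kappa)\le1+1/(2P)$, inequalities (7) and (17) yield

$$\Delta_{t+1}\le\Big(1-\frac1{2P}\Big)\Delta_t+2\tau_s(\beta)+3\nu+\frac1{4PR}.$$

As $\Delta_0\le R^{3/2}$ and $T\ge8P\log R$,

$$\Delta_T\le R^{-5/2}+4P\tau_s(\beta)+6P\nu+\frac1{2R}.$$

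This implies (9). Finally, $T=\lfloor M^{1/3}\rfloor$ satisfies (8) once $M\ge(CP\log R)^3$, and $(P\log R)^3\le C(s\log R)^{12d+6}$. ∎

### Proof of Theorem 3

Here constants may depend on $d,r,D_0$. They do not depend on the exponent $a\ge2$ until it has been fixed. Normalize every kernel by $\|k\|_1=1$.

**Removing the zeros of the symbol.** We use the Remez inequality of Brudnyi and Ganzburg (1973). For a real polynomial $Q$ of degree $p$ and a set $E\subset I^d$ of positive measure,

$$\sup_{I^d}|Q|\le\big(4d\,2^d/\operatorname{vol}E\big)^p\sup_E|Q|.$$

On each box, $|\hat k|^2\prod_i(1+t_i^2)^{2r}$ is a nonzero polynomial of bounded degree. By compactness of the set of normalized kernels, its maximum is at least $c$. Hence the set

$$E_k=\{\omega:|\hat k(\omega)|\le R^{-1/2}\}$$

has measure at most $CR^{-c}$, uniformly in $k$.

Suppose $v=k\star\beta$ is $s$-sparse and $\|\beta\|_2\le B$. Then

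$$\hat\beta\,\mathbf 1_{E_k^c}=\sum_{x\in\operatorname{supp}v}\frac{v[x]\,\mathbf 1_{E_k^c}}{\hat k}\,e^{i\langle x,\omega\rangle}.$$

The amplitudes are bounded by $B\sqrt R\le R$. Their complexity is at most some $D\ge D_0$ that depends only on $d,r,D_0$. For large $a$ the positions satisfy $|x|\le n+r\le R$, so this function belongs to $\mathcal W_s$. Since $S\le B$ and $|\hat\beta|^2\le NB^2$,

$$\tau_s(\beta)\le CB^2R^{-c/2}. \tag{18}$$

Splitting Parseval's integral at $E_k$ also gives $\|z\|_2^2\le R\|k\star z\|_2^2+CNR^{-c}\|z\|_2^2$ for $z\in\mathbb R^\Lambda$. For large $a$, therefore,

$$\|z\|_2\le2\sqrt R\,\|k\star z\|_2. \tag{19}$$

**A net for all kernels and signals.** Partition the possible pairs $(k,v)$ first by the support of $v$, and then into cells of $\ell_1$ diameter at most $R^{-2}$. There are at most $R^{Cs}$ cells. If $\beta$ and $\beta'$ have pairs $(k,v)$ and $(k',v')$ in the same cell, then

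$$\|k\star(\beta-\beta')\|_2\le\|v-v'\|_2+\|k-k'\|_1\|\beta'\|_2\le2BR^{-2}.$$

By (19), $\|\beta-\beta'\|_2\le4/R$. Choose one representative signal from each occupied cell.

Suppose that the conclusion of Theorem 2 holds for all representatives and that $\|X\|_{\mathrm{op}}\le3B\sqrt M$. For any signal $\beta$ with representative $\beta'$, regard $\mathbf e+X(\beta-\beta')$ as the noise in measurements of $\beta'$. Then (9) and (18) give

$$\|\beta^{(T)}-\beta\|_\Sigma\le6P\frac{\|\mathbf e\|_2}{\sqrt M}+6P\Big(CB^2R^{-c/2}+\frac{12B}R\Big)+\frac{1+4\sqrt B}R.$$

Since $R=B^a$ and $P\le C(aB^2)^{4d+1}$, a sufficiently large constant $a$ makes the last two terms sum to at most $1/B$ for all $B\ge3$. Fix this $a$. Then $P\le C(s\log B)^{4d+1}$, which gives (10).

**Probability.** The standard bound for Gaussian matrices gives $\|X\|_{\mathrm{op}}\le\sqrt B\,(2\sqrt M+\sqrt N)\le3B\sqrt M$, except with probability $e^{-M/2}$. The total failure probability is thus at most

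$$R^{Cs}e^{-cM/P^2}+e^{-M/2}.$$

The hypothesis on $M$ gives $s\le M^{1/3}$ and $M/P^2\ge C'M^{1/3}\log R$, where $C'$ can be made as large as needed by increasing the constant in that hypothesis. The failure probability is then at most $\exp(-M^{1/3})$. ∎
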